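# A short proof of existence and optimality conditions for an inf-convolution BV type model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main results of Bergounioux and Papoutsellis on a variational model for image sequences. The regularizer is the inf-convolution of two space-time total variations with positive, Lipschitz, time dependent weights. The fidelity term is either an $L^q$ distance or, for bounded data with positive infimum, a Kullback–Leibler divergence composed with the Radon transform. The proof rests on one formula: each sublevel set of the regularizer is the sum of a weakly compact set and a finite dimensional space. We obtain existence in $L^p$ for $1\le p\le (d+1)/d$, where $d$ is the space dimension, and uniqueness of the image when the operator is injective and the fidelity term is strictly convex. We also obtain necessary and sufficient optimality conditions. They consist of the original inequality and a feasibility condition, without which that inequality is not sufficient.

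**Key words.** inf-convolution, total variation, dynamic imaging, optimality conditions, Radon transform

**AMS subject classifications.** 49J45, 49K27, 65J20, 68U10

## 1. Introduction

This paper is concerned with the model proposed by Bergounioux and Papoutsellis [3] for the reconstruction of image sequences, with dynamic emission tomography in mind. Their main results are existence and uniqueness for time dependent weights [3, Theorem 4.3] and optimality conditions [3, Theorem 4.7]. Our aim is to reach both with few tools.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded open set with smooth boundary, and let $Q=(0,T)\times\Omega$. Throughout the paper,
$$m=\frac{d+1}{d},\qquad 1\le p\le m,\qquad \frac1p+\frac1{p'}=1 .$$
The problem is
$$\inf_{u\in\mathcal U} J(u),\qquad J(u):=\mathcal N(u)+\mathcal H(Au).\tag{1.1}$$
The regularizer $\mathcal N=F_\lambda\#F_\mu$ is the inf-convolution of two weighted total variations, defined in Section 2. The decoupled form of the problem is
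$$\inf_{(u,v)\in\mathcal U\times L^p(Q)}F_\lambda(u-v)+F_\mu(v)+\mathcal H(Au).\tag{1.2}$$
We always work in one of the following two cases.

- **Gaussian or impulse noise ($A=\mathcal A$).** Here $\mathcal A:L^p(Q)\to L^q(Q)$ is linear and bounded, $1\le q<\infty$, $g\in L^q(Q)$, and
$$\mathcal U=L^p(Q),\qquad \mathcal H(y)=\tfrac1q\|y-g\|_q^q .$$

- **Poisson noise ($A=\mathcal R$).** Here $\mathcal Ru(t,\theta,s)=\int_{\Omega\cap\{x\cdot\theta=s\}}u(t,x)\,dx$ is the Radon transform. As suggested at the end of [3, Section 3], it is considered on the set $\Sigma$ of those $(t,\theta,s)$ whose hyperplane meets $\Omega$. The operator $\mathcal R:L^1(Q)\to L^1(\Sigma)$ is bounded and positive, and it is injective by the Fourier slice theorem [12]. We assume $g\in L^\infty(\Sigma)$ and $\inf g>0$, and set
$$\mathcal U=\{u\in L^p(Q): u\ge0\},\qquad \mathcal H(y)=\int_\Sigma\Big(y-g+g\log\frac gy\Big),$$
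with $\mathcal H(y)=+\infty$ unless $y>0$ a.e.

Inf-convolution regularization goes back to Chambolle and Lions [7], and was applied to videos by Holler and Kunisch [11]. The analysis in [3] uses a slicing characterization of $BV(Q)$, several semicontinuity proofs, a theorem on recession functions, a Pinsker type inequality and a chain of Fenchel conjugates.

The closest general results that we know are those of Gao and Bredies [9] and of Bredies, Carioni and Holler [5]; see also the survey [6]. They show that inf-convolutions of this kind are lower semicontinuous and coercive modulo a finite dimensional space. In [9] this is done for seminorms, using a compact embedding and an argument by contradiction. In [5] it is part of a theory of regularization graphs based on Poincaré type estimates. For the Poisson term, a duality analysis is carried out in [10] after modifying the divergence to make it continuous.

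We replace these steps by the identity
$$\{\mathcal N\le r\}=rB+Z,\qquad B\text{ weakly compact},\quad \dim Z<\infty .$$
Lower semicontinuity, exactness of the inf-convolution and coercivity are all read from it. The only inequality needed about $BV$ is the Sobolev–Poincaré inequality. We use no compact embedding and compute no conjugate of a sum, and the Poisson term is handled by two elementary variations.

The ingredients are classical. The link between inf-convolutions of gauges and convex hulls of unit balls is found in [14]. The selection argument of Lemma 2.2 is an elementary case of the interchange of supremum and integral [13]. The treatment of the kernel in Theorem 3.2 follows the usual pattern [1], [6, Theorem 2.11]. Our contribution is the shorter route.

Our statements differ from those of [3] in three respects.

- Existence holds for time dependent weights also at the endpoints $p=1$ and $p=m$, and without the assumption $\mathcal A\chi_Q\neq0$.
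- Uniqueness concerns $u$, under the hypotheses used in the proof in [3]: either $A=\mathcal R$, or $\mathcal A$ is injective and $q>1$. The component $v$ need not be unique (Remark 3.1).
- The inequality of [3, Theorem 4.7] is necessary, and we prove this as stated. It is not sufficient (Remark 4.1), so we add the missing condition and prove the resulting equivalence.

These comparisons refer to the preprint [3]. We have not been able to consult the revised version [4], and we claim no priority for corrections it may contain. Stability with respect to $g$ is not discussed.

The paper is organized as follows. Section 2 establishes the formula for the sublevel sets. Section 3 treats existence and uniqueness, and Section 4 the optimality conditions. It ends with an example, not needed for the proofs, which explains the form of the condition in the Poisson case.

## 2. Preliminaries

We write $\langle\xi,u\rangle=\int_Q\xi u$, and set
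$$K_x=\{\operatorname{div}\varphi:\varphi\in C_c^1(\Omega,\mathbb R^d),\ |\varphi|\le1\},\qquad K_t=\{\psi':\psi\in C^1_c(0,T),\ |\psi|\le1\}.$$
For $u\in L^1(Q)$, the partial variations are
$$TV_x[u](t)=\sup_{\zeta\in K_x}\int_\Omega\zeta(x)u(t,x)\,dx,\qquad TV_t[u](x)=\sup_{\zeta\in K_t}\int_0^T\zeta(t)u(t,x)\,dt .$$
The total variation on $Q$ is
$$TV(u)=\sup\{\langle\operatorname{div}_{t,x}\varphi,u\rangle:\varphi\in C^1_c(Q,\mathbb R^{1+d}),\ |\varphi|\le1\},$$
and $BV(Q)=\{u\in L^1(Q):TV(u)<\infty\}$.

The set $Q$ has finitely many components, each a Lipschitz domain. Applied to each of them, the Sobolev–Poincaré inequality [2, Section 3.4] reads as follows.

**Theorem 2.1.** *There is a constant $C$ such that, for every $w\in BV(Q)$, some locally constant function $c$ satisfies $\|w-c\|_m\le C\,TV(w)$.*

### 2.1. The functionals $F_\alpha$

A *weight* is a pair $\alpha=(\alpha_1,\alpha_2)$ of Lipschitz functions on $(0,T)$ with positive infimum. For $u\in L^1(Q)$ we define
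$$F_\alpha(u)=\int_0^TTV_x[\alpha_1u](t)\,dt+\int_\Omega TV_t[\alpha_2u](x)\,dx\in[0,+\infty].$$
As in [3], we introduce the convex symmetric subsets of $L^\infty(Q)$
$$\mathcal K_x=\{\operatorname{div}_x\varphi:\varphi\in L^\infty(0,T;C^1_c(\Omega,\mathbb R^d)),\ |\varphi|\le1\},$$
$$\mathcal K_t=\{\partial_t\psi:\psi\in L^\infty(\Omega;C^1_c(0,T)),\ |\psi|\le1\},\qquad \mathcal K_\alpha=\alpha_1\mathcal K_x+\alpha_2\mathcal K_t .$$

**Lemma 2.2.** *For every $u\in L^1(Q)$, $F_\alpha(u)=\sup_{\xi\in\mathcal K_\alpha}\langle\xi,u\rangle$. In particular, $F_\alpha$ is even, sublinear and lower semicontinuous on $L^1(Q)$.*

*Proof.* Choose a sequence $(\zeta_k)$ that is dense in $K_x$ for the uniform norm, with $\zeta_1=0$. Put $f_k(t)=\int_\Omega\zeta_k(x)u(t,x)\,dx$. Then $TV_x[u]=\sup_kf_k$, which is therefore measurable.

Every $\xi\in\mathcal K_x$ has $\xi(t,\cdot)\in K_x$ for a.e. $t$, so $\langle\xi,u\rangle\le\int_0^TTV_x[u]$. Conversely, let $k_n(t)$ be the first index at which $\max_{k\le n}f_k(t)$ is attained. Then $\xi_n(t,x)=\zeta_{k_n(t)}(x)$ belongs to $\mathcal K_x$, and by monotone convergence
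$$\langle\xi_n,u\rangle=\int_0^T\max_{k\le n}f_k\ \longrightarrow\ \int_0^TTV_x[u].$$
Hence $\int_0^TTV_x[u]=\sup_{\xi\in\mathcal K_x}\langle\xi,u\rangle$. The same argument applies with $t$ and $x$ exchanged. Apply the two identities to $\alpha_1u$ and $\alpha_2u$ respectively, and add. ∎

The functional $F_\alpha$ vanishes on the finite dimensional space
$$Z_\alpha=\{c/\alpha_2:\ c\text{ locally constant on }Q\}.$$

**Lemma 2.3.** *There is a constant $M_\alpha$ with the following property. If $F_\alpha(u)<\infty$, then $u\in BV(Q)$ and $\|u-e\|_m\le M_\alpha F_\alpha(u)$ for some $e\in Z_\alpha$.*

*Proof.* Let $\varphi=(\varphi_0,\tilde\varphi)\in C^1_c(Q,\mathbb R\times\mathbb R^d)$ with $|\varphi|\le1$. Then $\partial_t\varphi_0(\cdot,x)\in K_t$ and $\operatorname{div}_x\tilde\varphi(t,\cdot)\in K_x$. By Fubini's theorem,
$$TV(\alpha_2u)\le\int_0^TTV_x[\alpha_2u]+\int_\Omega TV_t[\alpha_2u]\le\max\Big(1,\sup\frac{\alpha_2}{\alpha_1}\Big)F_\alpha(u).$$
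Thus $\alpha_2u\in BV(Q)$, and $u\in BV(Q)$ because $1/\alpha_2$ is Lipschitz. Apply Theorem 2.1 to $\alpha_2u$ and divide by $\alpha_2$. ∎

**Remark 2.1.** It matters that $F_\alpha(u)$ is compared with $TV(\alpha_2u)$. The equivalence with $TV(u)$ stated in [3, Proposition 2.2] fails when $\alpha_2$ is not constant, as $u=1/\alpha_2$ shows.

### 2.2. The sublevel sets of $F_\lambda\#F_\mu$

Fix two weights $\lambda$ and $\mu$, and define on $L^p(Q)$
$$\mathcal N(u)=\inf_{v\in L^p(Q)}F_\lambda(u-v)+F_\mu(v).\tag{2.1}$$
By Lemma 2.3, it makes no difference whether $v$ ranges over $L^p(Q)$ or over $BV(Q)$. The functional $\mathcal N$ is even and sublinear. It vanishes on $Z:=Z_\lambda+Z_\mu$, so it is invariant under translations by $Z$.

**Proposition 2.4.** *There is a weakly compact set $B\subset L^p(Q)$ such that*
$$\{\mathcal N\le r\}=rB+Z\qquad\text{for all }r\ge0 .\tag{2.2}$$
*Moreover, $\mathcal N$ is lower semicontinuous on $L^p(Q)$, and the infimum in (2.1) is attained.*

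*Proof.* Let $M=\max(M_\lambda,M_\mu)$ and
$$D=\{(a,b)\in L^m(Q)^2:\ F_\lambda(a)+F_\mu(b)\le1,\ \|a\|_m+\|b\|_m\le M\}.$$
This set is bounded, convex and closed in a reflexive space, hence weakly compact. So its image $B=\{a+b:(a,b)\in D\}$ is weakly compact in $L^p(Q)$. The set $rB+Z$ is then weakly closed, being the sum of a compact set and a closed set.

We have
$$rB+Z=\{a+b:\ F_\lambda(a)+F_\mu(b)\le r\}.\tag{2.3}$$
The inclusion $\subset$ holds because $F_\alpha$ vanishes on $Z_\alpha$. For the converse, subtract from $a$ and $b$ the elements of $Z_\lambda$ and $Z_\mu$ given by Lemma 2.3. The resulting pair lies in $rD$.

By (2.3), $\mathcal N\le r$ on $rB+Z$. Conversely, if $\mathcal N(u)\le r$, then (2.3) gives $u\in sB+Z$ for every $s>r$. Hence
$$\operatorname{dist}(u,rB+Z)\le(s-r)\sup_{b\in B}\|b\|_p ,$$
and letting $s\downarrow r$ gives $u\in rB+Z$. This proves (2.2), and shows that the sublevel sets of $\mathcal N$ are closed.

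Finally, if $\mathcal N(u)<\infty$, then (2.2) and (2.3) with $r=\mathcal N(u)$ provide an optimal splitting of $u$. If $\mathcal N(u)=\infty$, every splitting is optimal. ∎

## 3. Existence and uniqueness results

We first record the elementary properties of the fidelity term.

**Lemma 3.1.** *The functional $\mathcal H$ is nonnegative, convex and lower semicontinuous, with bounded sublevel sets, on $L^q(Q)$ or $L^1(\Sigma)$ respectively. Moreover, $J(1/\lambda_2)<\infty$.*

*Proof.* Since $\mathcal N(1/\lambda_2)=0$, everything is clear for $A=\mathcal A$. For $A=\mathcal R$, the integrand is nonnegative, convex and lower semicontinuous in $y$, so Fatou's lemma applies. It is also at least $y/2-g\log2$, which bounds the sublevel sets.

It remains to see that $\log\mathcal R\chi_Q$ is integrable on $\Sigma$. Being smooth, $\Omega$ is a union of balls with a common radius $\rho$. Fix $\theta$, and let $\delta(s)$ be the distance from $s$ to the projections of their centres on the direction $\theta$. The hyperplane $x\cdot\theta=s$ meets $\Omega$ exactly when $\delta(s)<\rho$, and then
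$$c\,(\rho-\delta(s))^{(d-1)/2}\le\mathcal R\chi_Q\le C .$$
The set $\{\rho/2<\delta<\rho\}$ is covered by at most $2+2\operatorname{diam}(\Omega)/\rho$ intervals on which $\delta$ has slope $\pm1$. So the integral of $|\log\mathcal R\chi_Q|$ in $s$ is bounded uniformly in $\theta$. ∎

**Theorem 3.2.** *Let $1\le p\le (d+1)/d$, let $\lambda,\mu$ be weights, and consider either case of Section 1. Then (1.1) has a solution. For each solution $u$ there is $v$ such that $(u,v)$ solves (1.2), and $u,v\in BV(Q)$. If $A=\mathcal R$, or if $A=\mathcal A$ is injective and $q>1$, then $u$ is unique.*

*Proof.* Let $(u_n)$ be a minimizing sequence with $J(u_n)\le r<\infty$. By (2.2), $u_n=rb_n+e_n$ with $b_n\in B$ and $e_n\in Z$.

Write $Z=(Z\cap\ker A)\oplus Z'$. Removing from $e_n$ its component in $Z\cap\ker A$ changes neither $\mathcal N(u_n)$ nor $Au_n$. For $A=\mathcal R$ this component is zero, so the constraint $u_n\ge0$ is unaffected. We may therefore assume that $e_n\in Z'$.

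The sequence $Ae_n=Au_n-rAb_n$ is bounded by Lemma 3.1, and $A$ is injective on the finite dimensional space $Z'$. Hence $(e_n)$ is bounded, and a subsequence of $(u_n)$ converges weakly in $L^p(Q)$. The limit solves (1.1), because $\mathcal U$ is closed and convex and $J$ is convex and lower semicontinuous. Proposition 2.4 provides $v$, and Lemma 2.3 gives $u-v,\,v\in BV(Q)$.

If $q>1$ or $A=\mathcal R$, then $\mathcal H$ is strictly convex on its domain. Two solutions thus have the same image under $A$, and they coincide when $A$ is injective. ∎

**Remark 3.1.** If $\lambda=\mu$, then $\mathcal N=F_\lambda$ and $v=\tau u$ is optimal for every $\tau\in[0,1]$. So $v$ is not unique, even up to constants, whenever the solution $u$ is not constant.

## 4. Optimality conditions via duality

### 4.1. The dual set of $\mathcal N$

Let $\overline{\mathcal K_\alpha}$ be the weak\* closure of $\mathcal K_\alpha$ in $L^{p'}(Q)$. For $p>1$ it is the norm closure used in [3], by convexity and reflexivity. We set
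$$\mathcal K_{\lambda,\mu}=\overline{\mathcal K_\lambda}\cap\overline{\mathcal K_\mu}.$$

**Lemma 4.1.** *A function $\xi\in L^{p'}(Q)$ belongs to $\mathcal K_{\lambda,\mu}$ if and only if $\langle\xi,\cdot\rangle\le\mathcal N$ on $L^p(Q)$. Moreover,*
$$\mathcal N(u)=\sup_{\xi\in\mathcal K_{\lambda,\mu}}\langle\xi,u\rangle\qquad\text{for all }u\in L^p(Q).\tag{4.1}$$

*Proof.* By Lemma 2.2 and Hahn–Banach separation, $\xi\in\overline{\mathcal K_\alpha}$ if and only if $\langle\xi,\cdot\rangle\le F_\alpha$. By (2.1), a linear form lies below $\mathcal N$ if and only if it lies below both $F_\lambda$ and $F_\mu$. This proves the first claim. Finally, a lower semicontinuous sublinear functional is the supremum of its continuous linear minorants, which gives (4.1). ∎

### 4.2. Optimality conditions for (1.1)

Let $u\in\mathcal U$. We say that $z$ is a *dual variable at $u$* if, almost everywhere,
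$$\begin{cases}z=|\mathcal Au-g|^{q-2}(\mathcal Au-g)&\text{when }A=\mathcal A,\ q>1,\\ z\in\operatorname{sign}(\mathcal Au-g)&\text{when }A=\mathcal A,\ q=1,\\ \mathcal Ru>0\ \text{ and }\ z=1-g/\mathcal Ru&\text{when }A=\mathcal R.\end{cases}$$
Here $\operatorname{sign}0=[-1,1]$. In the first line $z=0$ where $\mathcal Au=g$; this function is written $(\mathcal Au-g)^{q-1}$ in [3].

In each case, $z$ is a pointwise subgradient of the integrand of $\mathcal H$. For $A=\mathcal A$, the dual variables are exactly the elements of $\partial\mathcal H(\mathcal Au)$.

For $w\in\mathcal U$ we have $\langle A^*z,w\rangle=\int z\,Aw$. When $A=\mathcal R$ we take this as the definition. The integral exists in $[-\infty,+\infty)$ because $z\le1$, and
$$\langle\mathcal R^*z,u\rangle=\int_\Sigma(\mathcal Ru-g)$$
is finite.

**Theorem 4.2.** *Let $1\le p\le (d+1)/d$, let $\lambda,\mu$ be weights, and consider either case of Section 1. A function $u\in\mathcal U$ solves (1.1) if and only if there is a dual variable $z$ at $u$ such that*
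$$\langle A^*z-\xi,u\rangle\le0\qquad\text{for all }\xi\in\mathcal K_{\lambda,\mu},\tag{4.2}$$
$$-\langle A^*z,w\rangle\le\mathcal N(w)\qquad\text{for all }w\in\mathcal U.\tag{4.3}$$
*For $A=\mathcal A$, condition (4.3) means that $\mathcal A^*z\in\mathcal K_{\lambda,\mu}$.*

*Proof.* The set $\mathcal K_{\lambda,\mu}$ is symmetric. So Lemma 4.1 gives the last assertion, and shows that (4.2) is equivalent to
$$\mathcal N(u)\le-\langle A^*z,u\rangle .\tag{4.4}$$

We start with sufficiency. Let $w\in\mathcal U$ with $J(w)<\infty$. By (4.3), $z\,Aw$ is integrable. Integrating the pointwise subgradient inequality, and then using (4.3) and (4.4), we get
$$\mathcal H(Au)\le\mathcal H(Aw)-\langle A^*z,w\rangle+\langle A^*z,u\rangle\le\mathcal H(Aw)+\mathcal N(w)-\mathcal N(u).$$
Hence $J(u)\le J(w)$.

Now let $u$ be a solution. By Lemma 3.1, $J(u)<\infty$.

- **If $A=\mathcal A$.** We use the standard sum rule [8, Chapter I, Propositions 5.6 and 5.7]: if $G$ is proper, convex and lower semicontinuous, $H$ is convex and continuous, and $A$ is bounded and linear, then $\partial(G+H\circ A)(u)=\partial G(u)+A^*\partial H(Au)$. It provides a dual variable $z$ with
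$$\mathcal N(u')\ge\mathcal N(u)-\langle\mathcal A^*z,u'-u\rangle\qquad\text{for all }u'\in L^p(Q).$$
The choice $u'=0$ gives (4.4). The choice $u'=u+w$, together with subadditivity, gives (4.3).

- **If $A=\mathcal R$.** Since $J(u)<\infty$, we have $\mathcal Ru>0$ a.e., so $z$ is defined. For $\tau>0$,
$$J(\tau u)-J(u)=(\tau-1)\Big(\mathcal N(u)+\int_\Sigma\mathcal Ru\Big)-\log\tau\int_\Sigma g .$$
This is minimal at $\tau=1$. Hence $\mathcal N(u)=\int_\Sigma(g-\mathcal Ru)$, which gives (4.4).

  Next, let $w\ge0$ with $\mathcal N(w)<\infty$, and let $\varepsilon>0$. From $J(u)\le J(u+\varepsilon w)$ and subadditivity,
$$\int_\Sigma\frac g\varepsilon\log\Big(1+\varepsilon\frac{\mathcal Rw}{\mathcal Ru}\Big)\le\mathcal N(w)+\int_\Sigma\mathcal Rw .$$
As $\varepsilon\downarrow0$, the nonnegative integrand on the left increases to $g\,\mathcal Rw/\mathcal Ru$. Monotone convergence gives (4.3). ∎

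**Remark 4.1.** The three inequalities of [3, Theorem 4.7] are the three cases of (4.2). None of them is sufficient without (4.3).

For $A=\mathcal A$, the function $u=0$ satisfies (4.2) for every $g$. But if $g=\mathcal A(1/\lambda_2)\ne0$, then $\min J=0<J(0)$. The membership in $\mathcal K_{\lambda,\mu}$ does appear in formula (4.6) of [3], but it is omitted from the theorem.

For $A=\mathcal R$, (4.2) reads $\mathcal N(u)+\int_\Sigma\mathcal Ru\le\int_\Sigma g$. If $u$ is the unique solution, then $u/2$ also satisfies it.

### 4.3. The multiplier of the positivity constraint

For $A=\mathcal R$, the derivation in [3] passes through a function $\nu\le0$ such that $\langle\nu,u\rangle=0$ and $\mathcal R^*z+\nu\in\mathcal K_{\lambda,\mu}$. The existence of such a function implies (4.3). The following example shows that it need not exist at the solution, so it cannot replace (4.3) in Theorem 4.2.

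**Example 4.1.** Let $d=3$ and $T=1$, let $\Omega$ be the unit ball, and write $r=|x|$. For $0<\varepsilon\le1/6$, take
$$\lambda=\Big(\varepsilon,\frac12\Big),\qquad\mu=\Big(\varepsilon,\frac1{2+2t}\Big),\qquad u=t+\chi_{\{r>1/2\}} .$$
Then $Z=\operatorname{span}\{1,t\}$ and $\mathcal N(u)\le F_\lambda(\chi_{\{r>1/2\}})=\varepsilon\pi$. We construct data $g$ for which $u$ is the solution.

Choose a smooth $\varphi:[0,1)\to[0,1]$ that vanishes near $0$, equals $1$ at $1/2$, and equals $-(1-r)\log(1-r)$ near $1$. Choose also a smooth radial $k\not\equiv0$ with $0\le k\le1$ and support in $\{0<r<1/2\}$. Set
$$f_0=-\operatorname{div}\big(\varphi(r)x/r\big),\qquad f=\varepsilon\big(f_0+(3t-2)k\big).$$
The function $f_0$ has only a logarithmic singularity at $r=1$, and
$$\int_\Omega f_0=0,\qquad\int_{r>1/2}f_0=\pi .$$
Cutting off the field near $\partial\Omega$ and using $BV(\Omega)\subset L^{3/2}(\Omega)$, we find $\int_\Omega f_0w\le TV_x[w]$ for $w\in BV(\Omega)$.

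On $BV(0,1)$, the linear form
$$\ell(w)=\int_0^1(3t-2)w\,dt+\tfrac12w(0+)$$
vanishes on $1$ and $t$, and satisfies $|\ell(w)|\le\frac43\|w\|_\infty$. For $\alpha_2\in\{\lambda_2,\mu_2\}$, subtracting $(\alpha_2w)(0+)/\alpha_2$ from $w$ gives $|\ell(w)|\le6\,TV_t[\alpha_2w]$. Therefore the linear form
$$L(w)=\varepsilon\int_Qf_0w+\varepsilon\int_\Omega k(x)\,\ell(w(\cdot,x))\,dx,$$
defined on $\{\mathcal N<\infty\}$, lies below $F_\lambda$ and $F_\mu$, hence below $\mathcal N$. Since $\langle f,w\rangle\le L(w)$ for $w\ge0$, we obtain
$$\langle f,w\rangle\le\mathcal N(w)\ \text{ for }w\ge0,\qquad\langle f,u\rangle=\varepsilon\pi\ge\mathcal N(u).\tag{4.5}$$

Now put $y(t,\theta,s)=\frac1{4\pi}\partial_r(rf)(t,|s|)$. Then
$$\mathcal R^*y=\int_{S^2}y(t,\theta,x\cdot\theta)\,d\theta=\frac{4\pi}r\int_0^ry\,ds=f .$$
The function $y/\varepsilon$ does not depend on $\varepsilon$. It is bounded on $\{|s|\le s_0\}$ for each $s_0<1$, and $(1-|s|)\,y/\varepsilon\to1/(4\pi)$ as $|s|\to1$. On the other hand,
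$$\mathcal Ru=\pi t(1-s^2)+\pi\min(1-s^2,3/4)$$
is comparable to $1-|s|$. So, for small $\varepsilon$, the function $g:=(1+y)\mathcal Ru$ lies between two positive constants.

For these data $z=-y$ and $\mathcal R^*z=-f$. By (4.5) and Theorem 4.2, $u$ is the solution.

Since $u>0$ in $Q$, a function $\nu\le0$ with $\langle\nu,u\rangle=0$ must vanish. We would then have $-f\in\mathcal K_{\lambda,\mu}$, and so $\int_Qf=0$, because $\mathcal N(\pm1)=0$. But $\int_Qf=-\frac\varepsilon2\int_\Omega k<0$. The role of the multiplier is played here by the term $w(0+)$, that is, by a measure carried by $\{t=0\}$.

## 5. Conclusion

For positive Lipschitz weights and $1\le p\le(d+1)/d$, the analysis of the model reduces to the formula $\{\mathcal N\le r\}=rB+Z$. It yields existence through the direct method, and uniqueness of $u$ follows when the operator is injective and the fidelity term is strictly convex. It also yields the dual description of $\mathcal N$, from which the optimality conditions follow by homogeneity. In the Poisson case, the feasibility condition must be stated on the positive cone, since the multiplier of the constraint need not be a function.
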